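# Probabilistic Combinatorial Optimization under Limited Independence: The Growth Rate of the Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest possible expected optimal value of the $N\times N$ assignment problem, and of the traveling salesman problem on $N$ vertices, when the costs are uniform on $[0,1]$ and $k$-wise independent. Under full independence both values converge to constants. We show that for every fixed $k\ge2$ the tight upper bound instead grows as $N^{\Theta(1/k^2)}$. The estimate is uniform for $k$ up to a small multiple of $\sqrt{\log N/\log\log N}$. Hence no relaxation that uses only cross moments of lower order than this can certify that either expected value is bounded. For the spanning tree problem, in contrast, 4-wise independence gives a bounded value, and any order tending to infinity gives the limit $\zeta(3)$. Our main tool completes a graph of large girth with approximately correct subtree counts to an exactly $k$-wise independent random graph.

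**Key words.** combinatorial optimization, probabilistic analysis, limited independence, moments problem, random assignment

**AMS subject classifications.** 90C27, 60C05, 05C80, 90C22

## 1. Introduction

Give each edge $e$ of a host graph a cost $c_e$ that is uniform on $[0,1]$. Let $Z_{\rm AP}(\mathbf c)$ be the minimum cost of a perfect matching of $K_{N,N}$. Let $Z_{\rm TSP}(\mathbf c)$ and $Z_{\rm MST}(\mathbf c)$ be the minimum costs of a tour and of a spanning tree of $K_N$. For independent costs, Walkup [16] proved that $E[Z_{\rm AP}]\le3$. The three expectations are now known to converge to $\zeta(2)$ [1], $2.0415\ldots$ [17], and $\zeta(3)$ [7], respectively.

Bertsimas, Natarajan, and Teo [4] asked what can be said about such expectations from partial information on the joint distribution. They computed tight bounds from marginal moments by semidefinite programming. They also showed that, given only the uniform marginals, the tight lower bounds for the three problems tend to $1/2$, $1$, and $1$. Thus the marginals alone give lower bounds of the right order, and the limiting bounds do not distinguish tours from trees.

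These results suggest a program: supply cross moments of increasing order, and recover the behavior of the independent model from the resulting bounds. In this paper we determine, up to a constant factor in the exponent, what the program yields for upper bounds.

### 1.1. The model of dependence

Let $\Theta_k$ be the set of joint distributions under which each cost is uniform on $[0,1]$ and any $k$ costs are independent. The marginal model of [4] is $\Theta_1$. Every member of $\Theta_k$ has the same moments of total degree at most $k$ as the independent model. For each of the three problems, the tight upper bound is

$$U_k(N)=\sup_{\theta\in\Theta_k}E_\theta[Z(\mathbf c)].\tag{1.1}$$

A superscript will indicate the problem.

Bertsimas and Popescu [5] and Lasserre [11] developed semidefinite relaxations for multivariate moment problems. Second-order information in discrete problems is treated in [12, 13]. Benjamini, Gurel-Gurevich, and Peled [3] studied Boolean functions of $k$-wise independent inputs.

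The closest earlier work is that of Alon and Nussboim [2] on $k$-wise independent random graphs. Using traces of the adjacency matrix, they found perfect matchings and Hamilton cycles at density $N^{-1/2}\log^2N$ for $k=4$, and at density $N^{-1}\log^2N$ for $k\ge4\log N$. Arguments of this type lead to an upper bound with exponent of order $1/k$ (see Lemma 4.2). We know of no earlier result showing that (1.1) diverges for every fixed $k$.

### 1.2. Contributions

Our main result is the following.

**THEOREM 1.1.** *There are absolute constants $\gamma,C>0$ such that, for the assignment and traveling salesman problems and all $k\ge2$ and $N\ge3$,*

$$\frac{\gamma}{k}\,N^{\gamma/k^2}\ \le\ U_k(N)\ \le\ Ck^4N^{C/k^2}.\tag{1.2}$$

*In particular, there is an absolute $\gamma'>0$ such that $U_k(N)=N^{\Theta(1/k^2)}$ as $N\to\infty$, uniformly for $2\le k\le\gamma'\sqrt{\log N/\log\log N}$.*

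The components of the proof and its consequences are as follows.

(a) We give a general method for constructing exactly $k$-wise independent sparse random graphs. Its input is a single graph of girth greater than $k$ with approximately the right numbers of small subtrees (Theorem 2.1).

(b) For every fixed $k$, we construct $k$-wise independent costs for which the optimal value is polynomially large with probability tending to one (Theorem 3.3). The divergence is therefore not caused by rare events.

(c) We prove an upper bound whose exponent has the same order $1/k^2$ (Propositions 4.3 and 4.4).

(d) We deduce that a moment relaxation needs order $\Omega(\sqrt{\log N/\log\log N})$ to recover any constant upper bound, such as Walkup's. We extend the growth rate to the marginals $F(c)=c^\alpha$ with $\alpha\ge1$, and we show that spanning trees behave differently (section 5).

**Table 1.1.** *The tight upper bound for uniform costs as $N\to\infty$.*

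| Problem | $k=1$ | Fixed $k\ge4$ | Full independence |
|---|---|---|---|
| Assignment | $N/2$ | $N^{\Theta(1/k^2)}$ | $\zeta(2)$ |
| Traveling salesman | $N/2$ | $N^{\Theta(1/k^2)}$ | $2.0415\ldots$ |
| Spanning tree | $(N-1)/2$ | $\Theta(1)$ | $\zeta(3)$ |

The values for $k=1$ are attained by making all costs equal.

### 1.3. Structure of the paper

Section 2 proves the completion theorem. Sections 3 and 4 prove the lower and upper bounds in (1.2). Section 5 gives applications, and section 6 lists remaining questions. Throughout, $C$ denotes an absolute constant whose value may change.

## 2. A general completion theorem

Fix $k\ge2$ and numbers $\lambda_1,\lambda_2\ge1$ with $T=\lambda_1+\lambda_2\ge2k$. In sections 2 and 3, we write $x\lesssim y$ if $x\le T^{Ck}y$, and $x=O^*(y)$ if $|x|\lesssim y$. This notation absorbs every factor $k^{O(k)}$, including the number of isomorphism types of two-colored multigraphs with $O(k)$ vertices and edges.

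In these two sections every edge has color 1 or 2, and isomorphisms preserve colors. We treat two settings together.

- In the *bipartite setting*, every vertex is a row or a column, edges join rows to columns, and isomorphisms preserve sides. The host of order $n$ is $K_{n,n}$.
- In the *complete setting* there are no sides, and the host of order $n$ is $K_n$.

For $n\ge2T$, let $G_n$ be the random graph in which each host edge independently has color $b$ with probability $\lambda_b/n$, for $b=1,2$, and is otherwise absent.

Let $X_F(G)$ be the number of subgraphs of $G$ isomorphic to $F$. Let $\mathcal T$ be the set of isomorphism types of trees with at most $k$ edges, including the one-vertex trees. Define

$$v(G)=(X_\tau(G))_{\tau\in\mathcal T},\qquad \mu_\tau=\frac{\lambda_1^{e_1(\tau)}\lambda_2^{e_2(\tau)}}{|\operatorname{Aut}\tau|},$$

where $e_b(\tau)$ is the number of edges of color $b$. The vector $v$ is additive over disjoint unions. With $\|\cdot\|$ denoting the maximum norm, direct counting gives

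$$\|Ev(G_n)-n\mu\|\lesssim1.\tag{2.1}$$

**THEOREM 2.1.** *There is an absolute constant $C_0$ with the following property. Let $N\ge T^{C_0k}$ and $0\le s\le N-N^{7/8}$. Let $H$ be a graph of girth greater than $k$ with*

$$\|v(H)-s\mu\|\le N^{3/4}.$$

*Then there is a random spanning subgraph $\widehat G$ of the host of order $N$ such that:*

(a) *the states (absent, color 1, or color 2) of any $k$ host edges have the same joint distribution in $\widehat G$ as in $G_N$;*

(b) *with probability at least $1-N^{-1/8}$, some union of components of $\widehat G$ is isomorphic to $H$.*

The proof matches all small connected subgraph counts exactly. The principle that connected counts vary independently and determine the other counts is classical; see Erdős, Lovász, and Spencer [6]. Exact realization results for dense graphs appear in [14]. We need a sparse version whose losses are only $T^{O(k)}$.

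### 2.1. Subtree counts

**LEMMA 2.2.** *The matrix $(X_\sigma(\tau))_{\sigma,\tau\in\mathcal T}$ has an integer inverse with entries $O^*(1)$. So does its principal submatrix indexed by the trees with at least one edge.*

*Proof.* Either matrix has the form $I+S$ with $S$ nilpotent, so its inverse is $\sum_j(-S)^j$. The entry $(S^j)_{\sigma\tau}$ counts chains of subtrees $\tau=\tau_0\supsetneq\dots\supsetneq\tau_j\cong\sigma$. A chain is determined by the last index at which each vertex occurs. There are therefore at most $(k+1)^{k+1}$ chains. ∎

Let $n\ge2T$. Call a random multigraph $G$ on a fixed set of at most $2n$ vertices *$n$-sparse* if

$$EX_F(G)\lesssim n^{|V(F)|-|E(F)|}$$

for every multigraph $F$ with at most $2k$ edges and at most $2k+2$ vertices. The graph $G_n$ is $n$-sparse.

Let $G^{\rm cyc}$ be the union of all connected subgraphs of $G$ that have at most $k$ edges and contain a cycle. Two parallel edges count as a cycle.

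**LEMMA 2.3.** *If $G$ is $n$-sparse, then $E\|v(G)\|^2\lesssim n^2$ and $E\|v(G^{\rm cyc})\|\lesssim1$. Moreover, $G$ has a spanning subgraph $G^\circ$ of girth greater than $k$ such that*

$$\|v(G^\circ)\|\le n^2,\qquad E\|v(G)-v(G^\circ)\|\lesssim1.$$

*Proof.* A union of two trees satisfies $|V|\le|E|+2$. This gives the second moment bound.

A tree with at most $k$ edges that meets $G^{\rm cyc}$ lies in a connected subgraph with $|V|\le|E|\le2k$. The expected number of such trees is thus $O^*(1)$. This bounds $E\|v(G^{\rm cyc})\|$.

If $\|v(G)\|\le n^2$, obtain $G^\circ$ by deleting the edges of $G^{\rm cyc}$. Otherwise delete all edges. The first case has expected loss $O^*(1)$ by the preceding paragraph. The second has expected loss at most $E\|v(G)\|^2/n^2\lesssim1$. ∎

The next lemma uses a variant of the orthogonal decompositions of Janson [10].

**LEMMA 2.4.** *Let $n\ge2T$.*

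(a) *For each $\tau\in\mathcal T$, $E\big(X_\tau(G_n)-EX_\tau(G_n)\big)^4\lesssim n^2$.*

(b) *Let $a\in\mathbb R^{\mathcal T}$ and $Y=a\cdot v(G_n)$. If $\bar a$ is the largest $|a_\tau|$ over trees with at least one edge, then $E|Y-EY|\gtrsim\bar a\sqrt n$.*

*Proof.* (a) Expand the fourth power over quadruples of colored copies of $\tau$ in the host. A term vanishes unless every copy shares a host edge with another copy. In the remaining terms the union has at most two components, so if it has $f$ edges, it has at most $f+2$ vertices. There are $O^*(n^{f+2})$ such terms, and each has absolute value at most $16(T/n)^f$. Summing over $f\le4k$ proves (a).

(b) Put $p_b=\lambda_b/n$ and $p_0=1-T/n\ge1/2$. For a host edge $e$, define

$$\chi_{e,b}=\mathbb I[e\text{ has color }b]-\frac{p_b}{p_0}\,\mathbb I[e\text{ is absent}].$$

Then $E\chi_{e,b}=0$ and $|E\chi_{e,b}\chi_{e,b'}|\le2T/n$. For a colored tree $F$ in the host, let $\chi_F$ be the product of these variables over its edges. For $\sigma\in\mathcal T$ with at least one edge, put $\Xi_\sigma=\sum_{F\cong\sigma}\chi_F$. Products on different edge sets are orthogonal, so $E\Xi_\sigma=0$ and $E\Xi_\sigma^2\lesssim n$.

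For a second colored tree $F'$, the expectation of $\chi_F\,\mathbb I[F'\subseteq G_n]$ equals $\Pr(F'\subseteq G_n)$ if $F\subseteq F'$, and zero otherwise. Hence

$$E[\Xi_\sigma Y]=\sum_\tau X_\sigma(\tau)\,a_\tau\,EX_\tau(G_n).$$

Since $EX_\tau(G_n)\gtrsim n$, Lemma 2.2 shows that $|E[\Xi_\sigma Y]|\gtrsim\bar an$ for some $\sigma$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}Y\gtrsim\bar a^2n$.

The vertex counts are deterministic, so (a) gives $E(Y-EY)^4\lesssim\bar a^4n^2$. For $\bar a>0$, apply Hölder's inequality $E|\xi|\ge(E\xi^2)^{3/2}/(E\xi^4)^{1/2}$ to $\xi=Y-EY$. ∎

### 2.2. Exact realization

**LEMMA 2.5.** *There is an absolute constant $C_1$ such that the following holds. If $s\ge T^{C_1k}$ and $z\in\mathbb Z^{\mathcal T}$ satisfies $\|z-s\mu\|\le sT^{-C_1k}$, then $z=v(R)$ for some graph $R$ of girth greater than $k$.*

*Proof.* For $n\ge2T$, let $\mathcal H$ be the finite family of graphs $F$ of girth greater than $k$ with $\|v(F)\|\le n^2$. Let $\mathcal C$ be the cone generated by their count vectors. We first show that for a suitable $n\lesssim1$,

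$$\|x-\mu\|\le1/n\quad\Longrightarrow\quad x\in\mathcal C.\tag{2.2}$$

By duality, it suffices to show that $a\cdot\mu\ge1/n$ whenever $\sum_\tau|a_\tau|=1$ and $a\cdot v(F)\ge0$ for all $F\in\mathcal H$.

The coefficients of the one-vertex trees in such a vector $a$ are nonnegative, and $\mu$ equals 1 on those trees. Thus $a\cdot\mu\ge1-O^*(\bar a)$.

Next let $Y=a\cdot v(G_n)$. Since $G_n^\circ\in\mathcal H$, Lemma 2.3 gives $EY^-\lesssim1$. By (2.1),

$$\tfrac12E|Y-EY|\le E|Y|=EY+2EY^-=n\,a\cdot\mu+O^*(1).$$

Together with Lemma 2.4(b), these estimates give a number $Q=T^{Ck}$, independent of $n$ and $a$, such that

$$a\cdot\mu\ge1-Q\bar a,\qquad n\,a\cdot\mu\ge\frac{\bar a\sqrt n}{Q}-Q.$$

Take $n=\lceil16Q^6\rceil$. The first inequality gives $a\cdot\mu\ge1/n$ when $\bar a\le1/(2Q)$, and the second gives it otherwise. This proves (2.2).

We now pass to integer combinations. By Lemma 2.2, there is an integer $b\lesssim1$ such that every integer vector of norm at most $|\mathcal T|n^2$ has the form $\sum_\tau m_\tau v(\tau)$ with integers $|m_\tau|\le b$. For $C_1$ large enough, (2.2) implies

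$$z-b\sum_{\tau\in\mathcal T}v(\tau)\in\mathcal C.$$

By Carathéodory's theorem, this vector is a nonnegative combination of at most $|\mathcal T|$ generators. Round the coefficients down. The remainder is an integer vector of norm at most $|\mathcal T|n^2$, so

$$z=\sum_{F\in\mathcal H}n_Fv(F)+\sum_{\tau\in\mathcal T}(b+m_\tau)v(\tau)$$

with nonnegative integer coefficients. Let $R$ be the corresponding disjoint union. ∎

*Proof of Theorem 2.1.* Sample $G=G_N$. By (2.1), Lemmas 2.3 and 2.4(a), and Markov's inequality, the event

$$\|v(G)-N\mu\|\le N^{3/4},\qquad\|v(G^{\rm cyc})\|\le N^{3/4}\tag{2.3}$$

fails with probability $O^*(N^{-1/4})$. This is at most $N^{-1/8}$ for large $C_0$.

When (2.3) holds, the integer vector $z=v(G)-v(G^{\rm cyc})-v(H)$ lies within $3N^{3/4}$ of $(N-s)\mu$. Since $N-s\ge N^{7/8}$, Lemma 2.5 gives a graph $R$ of girth greater than $k$ with $v(R)=z$. Set

$$G'=H\sqcup G^{\rm cyc}\sqcup R.$$

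When (2.3) fails, set $G'=G$.

The graphs $G'$ and $G$ have the same number of copies of every connected graph with at most $k$ edges. For trees this follows from the choice of $R$. For a connected graph with a cycle, all copies in either graph lie in $G^{\rm cyc}$. In particular, the numbers of vertices agree, side by side in the bipartite setting.

The equality extends to disconnected graphs by induction on the number of vertices. Indeed, if $\operatorname{inj}$ counts embeddings, then

$$\operatorname{inj}(F_1,G)\operatorname{inj}(F_2,G)=\operatorname{inj}(F_1\sqcup F_2,G)+\sum_{F'}\operatorname{inj}(F',G).$$

The sum runs over the compatible ways of overlapping $F_1$ and $F_2$. Each $F'$ has fewer vertices than $F_1\sqcup F_2$ and no more edges.

Obtain $\widehat G$ by placing $G'$ on the host through a uniformly random bijection that respects any sides. For a fixed colored subgraph $F$ of the host with at most $k$ edges, $\Pr(F\subseteq\widehat G)$ is $E\operatorname{inj}(F,G')$ divided by the number of placements of $V(F)$. The same formula holds for $G_N$, so the two probabilities agree. Inclusion–exclusion over absent edges gives (a), and (b) holds on the event (2.3). ∎

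## 3. The lower bound

Edges of color 1 will be cheap, edges of color 2 will cost at least $K/N$, and absent edges will cost at least $T/N$. We arrange the columns in levels $0,\dots,L$. A row in the main chain has its cheap edges in one level and its color 2 edges in the level below.

Level 0 is short of rows. Filling it displaces rows from level 1, then from level 2, and so on along the chain. A shortage of relative size $1/L$ thus raises the cost of a constant fraction of the rows. To hide the shortage from subtree counts, we let a few rows of high degree supply the missing cheap edges.

### 3.1. Degree distributions

Fix an integer $K\ge1$, and let $P$ be the Poisson distribution with mean $K$. Put

$$B=(2kK)^{5k},\qquad L=2B+1.$$

For signed measures on the nonnegative integers, write $\nu\equiv\nu'$ if their moments of orders $0,\dots,k$ agree. The interpolation at squares below is a device familiar from approximate degree lower bounds; see Špalek [15].

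**LEMMA 3.1.** *There are nonnegative measures $\nu^+,\nu^-,\pi$ on the nonnegative integers such that:*

(a) *$\nu^+-\nu^-\equiv P$ and $\pi+\nu^-\equiv BP$;*

(b) *$\nu^+(\{1,2,\dots\})\le1/2$;*

(c) *above $16Kk^2$, both $\nu^+$ and $\nu^-$ vanish and $\pi=BP$.*

*Proof.* Let $f_0,\dots,f_k$ be the Lagrange basis polynomials for the nodes $x_j=16Kj^2$. Give $x_j$ the signed mass $\int f_j\,dP$. The resulting measure $\nu$ satisfies $\nu\equiv P$.

For $1\le j\le k$,

$$\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2.$$

It follows that for $x\ge0$,

$$|f_j(x)|\le\frac{2x}{16Kj^2}\prod_{i=1}^k\Big(1+\frac{x}{16Ki^2}\Big)\le\frac{x\,e^{x/(8K)}}{8Kj^2}.$$

With $\eta=1/(8K)$, we have $\int xe^{\eta x}dP=K\exp(\eta+K(e^\eta-1))\le2K$. Hence $\nu$ has total variation at most $\frac14\sum_jj^{-2}\le\frac12$ away from zero. Its total mass is 1, so its mass at zero is positive. Let $\nu^\pm$ be its positive and negative parts.

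Now interpolate at the nodes $K,K+1,\dots,K+k$ to obtain a signed measure $\tilde\nu\equiv\nu^-$ on these nodes. Each of its masses has absolute value at most $(16Kk^2)^k\le(2kK)^{3k}$. On the other hand, for $0\le i\le k$,

$$P(\{K+i\})\ge\frac{(k+1)^{-k}}{e\sqrt K}\ge(2kK)^{-k-1}.$$

Thus $\pi=BP-\tilde\nu$ is nonnegative, and (a)–(c) hold. ∎

### 3.2. The chain

**PROPOSITION 3.2.** *Let $T\ge2K(L+1)$, $\lambda_1=K$, and $\lambda_2=T-K$. Suppose that $N\ge T^{Ck}$, with $C$ a sufficiently large absolute constant. In the bipartite setting there are a graph $H$ of girth greater than $k$ and numbers $(y_u)_{u\in V(H)}$ such that:*

(a) *$\|v(H)-(N/4)\mu\|\le\frac12N^{3/4}$;*

(b) *$y_u\le L+1$ at every vertex, $y_u+y_v\le0$ on edges of color 1, and $y_u+y_v\le1$ on edges of color 2;*

(c) *$\sum_uy_u\ge N/20$.*

*Proof.* Define a probability distribution on levels by

$$\beta_0=\beta_L=\frac{B+1}{2L},\qquad\beta_\ell=\frac1{2L}\quad(0<\ell<L).$$

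A row has a random type $(\ell_1,\ell_2,d_1,d_2)$. The distribution of $(\ell_1,\ell_2,d_1)$ is $1/(2L)$ times the measure in Table 3.1. The variable $d_2$ is independent of these and is Poisson with mean $\lambda_2$.

**Table 3.1.** *Row types.*

| $(\ell_1,\ell_2)$ | Measure for $d_1$ |
|---|---|
| $(\ell,\ell-1)$, for each $1\le\ell\le L$ | $P$ |
| $(0,L)$ | $\nu^+$ |
| $(L,0)$ | $\nu^-$ |
| each of $(0,0)$ and $(L,L)$ | $\pi$ |

Fix $b\in\{1,2\}$ and a level $\ell$, and add the measures of the types with $\ell_b=\ell$. At an interior level the sum is $P$. At an end level it is $\nu^++\pi$ or $P+\nu^-+\pi$, and both are equivalent to $(B+1)P$. The table therefore has total mass $2L$. Moreover, with $(d)_j$ denoting a falling factorial,

$$E\big[(d_1)_{j_1}(d_2)_{j_2}\,\mathbb I[\ell_b=\ell]\big]=\beta_\ell\lambda_1^{j_1}\lambda_2^{j_2}\qquad(j_1+j_2\le k).\tag{3.1}$$

Choose a multiple $n$ of $2L$ in $[N^{1/3},2N^{1/3}]$. Take $n$ columns, of which $n\beta_\ell$ lie in level $\ell$, and $n$ independent rows. For $b=1,2$, each row sends $d_b$ edges of color $b$ to independently and uniformly chosen columns of level $\ell_b$. Call the resulting multigraph $G$.

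*Sparsity.* A Poisson variable with mean $\lambda$ has $j$th moment at most $(\lambda+j)^j$. Since $T\ge16Kk^2$, Lemma 3.1(c) gives $Ed_b^j\le(3T)^j$ for $j\le2k$. Each edge hits a specified column with probability at most $2L/n\le T/n$. So for $F$ with at most $2k$ edges,

$$EX_F(G)\le n^{|V(F)|}(3T^2/n)^{|E(F)|},$$

and $G$ is $n$-sparse.

*Subtree counts.* Let $\tau\in\mathcal T$ have at least one edge and $r$ row vertices. We count maps from $\tau$ to $G$ that preserve incidences, sides, and colors, and that are injective on rows and on edges. Columns are allowed to coincide.

Fix the images of the rows, and root $\tau$ at a column. For fixed column images, the expected number of maps is a product over the rows, by independence.

Consider a row farthest from the root. Its children are leaves. Suppose that it has $j_1$ and $j_2$ edges of the two colors, that its parent edge has color $b$, and that its parent is mapped to a column in level $\ell$. After summing over the images of its children, its factor is the left side of (3.1) divided by $n\beta_\ell$. This equals $\lambda_1^{j_1}\lambda_2^{j_2}/n$, whatever the image of the parent.

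Remove this row and its children, and repeat. The expected number of maps is therefore

$$n\,\frac{(n)_r}{n^r}\,\lambda_1^{e_1(\tau)}\lambda_2^{e_2(\tau)}.$$

A map that identifies two columns has an image with $|V|\le|E|$. By sparsity, these maps contribute $O^*(1)$. Hence $\|Ev(G)-n\mu\|\lesssim1$.

*Dual values.* Give a column in level $\ell$ the value $y=-\ell$. Give a row the value

$$y=\begin{cases}\ell_2+1,&d_1=0,\\ \min(\ell_1,\ell_2+1),&d_1\ge1.\end{cases}$$

These values satisfy (b). By (3.1), $\ell_2$ has the distribution of the level of a uniformly chosen column. The expected sum of all values is thus $nE[y-\ell_2]$, where the expectation is over one row.

For the types $(\ell,\ell-1)$ we have $y-\ell_2=1$. The difference is negative only for type $(0,L)$ with $d_1\ge1$, where it equals $-L$. By Lemma 3.1(b),

$$E\sum_uy_u\ge n\,\frac{L-L/2}{2L}=\frac n4.$$

*Assembly.* Let $H$ be the disjoint union of $m=\lfloor N/(4n)\rfloor$ independent copies of the graph $G^\circ$ from Lemma 2.3, with their values $y$. Deleting edges preserves (b). By Lemma 2.3 and independence,

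$$E\|v(H)-(N/4)\mu\|\lesssim m+n+n\sqrt m\lesssim N^{2/3}.$$

The sum of the values has mean at least $N/16-n/4$ and standard deviation $O^*(N^{2/3})$. For $N\ge T^{Ck}$, the inequalities of Markov and Chebyshev show that some outcome satisfies both (a) and (c). ∎

### 3.3. The cost distribution

We include an exponent $\alpha$ for use in section 5. Theorem 1.1 needs only $\alpha=1$.

**THEOREM 3.3.** *There is an absolute constant $C_2$ with the following property. Let $k\ge2$ and $K\ge1$ be integers, let $\alpha\ge1$, and suppose that $N\ge(2kK)^{C_2\alpha k^2}$. Then there is $\theta\in\Theta_k$ on $K_{N,N}$ under which, with probability at least $1-N^{-1/8}$, every perfect matching satisfies*

$$\sum_ec_e^{1/\alpha}\ge\frac1{20}K^{1/\alpha}N^{1-1/\alpha}.$$

*The same statement holds for tours of $K_N$.*

*Proof.* Put $T=K(2L+2)^\alpha\le(2kK)^{7\alpha k}$, and take $H$ and $y$ from Proposition 3.2. For $K_{N,N}$, apply Theorem 2.1 with $s=N/4$.

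For $K_N$, forget the sides of $H$. Every tree admits two assignments of sides, and its embeddings in $H$ split accordingly. In the complete setting we therefore have $\|v(H)-(N/2)\mu\|\le N^{3/4}$, and Theorem 2.1 applies with $s=N/2$.

Given $\widehat G$, choose the costs independently and uniformly from $[0,K/N]$ for color 1, from $(K/N,T/N]$ for color 2, and from $(T/N,1]$ for absent edges. By Theorem 2.1(a), their distribution belongs to $\Theta_k$.

On the event in Theorem 2.1(b), extend $y$ by zero outside the copy of $H$. Every host edge then satisfies

$$c_{uv}^{1/\alpha}\ge(K/N)^{1/\alpha}(y_u+y_v).$$

For edges of $H$ this follows from Proposition 3.2(b). For the other edges of $\widehat G$ the right side is zero. For absent edges it follows from $y_u+y_v\le2L+2$ and the choice of $T$.

Sum this inequality over a perfect matching or a tour, and use Proposition 3.2(c). ∎

*Proof of the lower bound in Theorem 1.1.* Take $\alpha=1$ and $K=\lfloor N^{1/(C_2k^2)}/(2k)\rfloor$. If $K\ge1$, Theorem 3.3 gives

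$$U_k(N)\ge\frac K{40}\ge\frac{N^{1/(C_2k^2)}}{160k}.$$

If $K=0$, the last expression is less than $1/2$. For independent costs, bounding by the cheapest edge at each vertex already gives $U_k(N)\ge1/2$. ∎

## 4. The upper bound

We first bound an optimal dual solution by $N^{O(1/k)}$. We then construct a nearly feasible fractional assignment from edges of cost at most $t/N$, with constraint error $t^{-\Omega(k)}$. Up to factors depending on $k$, the two estimates balance at $t=N^{O(1/k^2)}$.

### 4.1. Moment estimates

Until the end of Proposition 4.3, let $k$ be even, let $N\ge2$, and fix $\theta\in\Theta_k$ on $K_{N,N}$.

For $1\le t\le N$, define two symmetric matrices indexed by the $2N$ vertices. For $u,v$ on opposite sides, put

$$A_{uv}=t^{-1}\,\mathbb I[c_{uv}\le t/N],\qquad J_{uv}=1/N,$$

and let all other entries be zero. Set

$$W=A-J,\quad r=W\mathbf 1,\quad\Gamma=W+\operatorname{diag}(r),\quad g_h=\Gamma^{h-1}r,\quad\delta=\frac{4k}{\sqrt t}.$$

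**LEMMA 4.1.** *For every vertex $u$ and every $h\ge1$:*

(a) *if $q$ is even and $qh\le k$, then $\|g_h(u)\|_{L^q}\le\delta^h$;*

(b) *if $2h\le k$, then $Eg_h(u)$ does not depend on $u$, and the average of $g_h$ over either side has standard deviation at most $\delta^h/\sqrt N$;*

(c) *$E\operatorname{tr}W^k\le2N\delta^k$.*

*Proof.* Every monomial in these expectations involves at most $k$ costs, so we may assume full independence. The first assertion of (b) then follows by symmetry.

Consider a product of $j\le k$ entries of $W$ involving $f$ distinct host edges. Its expectation vanishes if some edge occurs only once. Otherwise $f\le j/2$, and the expectation has absolute value at most

$$(t/N)^ft^{-j}\le N^{-f}t^{-j/2}.\tag{4.1}$$

If these edges form a connected graph, they span at most $f+1$ vertices.

Expanding $\Gamma^{h-1}$ writes $g_h(u)$ as a sum of $2^{h-1}$ terms. Each term is a sum of products of entries of $W$, taken over the maps of a rooted tree with $h$ edges into the host that send the root to $u$. Indeed, multiplication by $W$ adds a new root, and multiplication by $\operatorname{diag}(r)$ attaches a leaf to the root.

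The $q$th power of one term corresponds to a rooted tree with $j=qh$ edges. Its vertices have at most $(j+1)!\le(2k)^j$ patterns of coincidence. By (4.1), each pattern contributes at most $t^{-j/2}$. Each term therefore has $L^q$ norm at most $(2k/\sqrt t)^h$, which proves (a). The same count applied to closed walks proves (c).

For (b), sum one term over all roots on one side. Only pairs of maps that share a host edge contribute to the variance, and the union of such a pair is connected. There are at most $(2h+2)!\le2(2k)^{2h}$ patterns. Each covariance is at most twice the bound (4.1), so each pattern contributes at most $2Nt^{-h}$. Take square roots, divide by $N$, and add the $2^{h-1}$ terms. ∎

### 4.2. Dual and primal solutions

The next lemma combines the trace method, as in [2], with the use of short alternating paths to bound dual variables, as in Frieze and Sorkin [9]. Put

$$t_0=(32k)^2(2N)^{4/k},\qquad M=2t_0\lceil\log_2N\rceil.$$

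**LEMMA 4.2.** *With probability at least $1-1/N$, there is a vector $y$ such that*

$$y_u+y_v\le Nc_{uv}\ \text{ for all host edges},\qquad\sum_uy_u=NZ_{\rm AP},\qquad\max_u|y_u|\le M.$$

*Proof.* Consider the graph of edges with $Nc_{uv}\le t_0$. We claim that, with the stated probability, the neighborhood $S'$ of every nonempty set $S$ on one side satisfies

$$|S'|>N/2\quad\text{or}\quad|S'|\ge2|S|.\tag{4.2}$$

This is immediate if $t_0>N$. Otherwise take $t=t_0$. By Lemma 4.1 and Markov's inequality, both $\max_u|r_u|$ and the spectral norm of $W$ are at most $1/8$, except with probability $4N(8\delta)^k=1/N$. When both bounds hold,

$$\tfrac78|S|\le\mathbf 1_S^{\top}A\mathbf 1_{S'}\le\frac{|S||S'|}{N}+\tfrac18\sqrt{|S||S'|},$$

which implies (4.2).

Let $\phi$ be an optimal assignment, and let $y$ be an optimal dual solution for the costs $Nc_{uv}$. Draw an arc from row $i$ to row $i'$ if $Nc_{i\phi(i')}\le t_0$. Complementary slackness gives $y_{i'}+y_{\phi(i')}\ge0$, so $y_i\le y_{i'}+t_0$ on each arc.

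By (4.2), every row reaches more than $N/2$ rows within $\lceil\log_2N\rceil$ steps, and it is reached from more than $N/2$ rows within that many steps. Any two row values therefore differ by at most $M$.

Add a constant to the row values and subtract it from the column values, so that the smallest row value is zero. Each column value is then at least $-M$, by its matching edge. It is at most $t_0$, because the column has a neighbor in the graph above. ∎

**PROPOSITION 4.3.** *For even $k\ge2$, $U_k^{\rm AP}(N)\le Ck^2N^{40/k^2}$.*

*Proof.* Take $t=(16k)^2M^{8/k}$, so that $4\delta=M^{-4/k}\le1$. Since $\log N\le kN^{1/k}$, we have $M\le Ck^3N^{5/k}$, and hence

$$t\le Ck^2N^{40/k^2}.$$

If $t>N$, the result follows from $Z_{\rm AP}\le N$. So assume $t\le N$.

Put $m=k/2$, and define

$$w=\sum_{h=1}^{m-1}(-1)^hg_h,\qquad z=\tfrac12\mathbf 1+w,\qquad x_{uv}=A_{uv}(z_u^++z_v^+)\ge0.$$

Lemma 4.1 gives $\|w_u\|_{L^2}\le1/3$. The mean $\omega=Ew_u$ does not depend on $u$ and satisfies $|\omega|\le1/3$.

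Let $D=I+\operatorname{diag}(r)$, the diagonal matrix of row sums of $A$. Then $D+A=I+\Gamma+J$ and $(D+A)\frac12\mathbf 1=\mathbf 1+r$. By telescoping, $(I+\Gamma)w=-r+(-1)^{m-1}g_m$. Since $z^+=z+z^-$, we obtain

$$\sum_vx_{uv}=1+\omega+\rho_u,\qquad\rho=(-1)^{m-1}g_m+(Jw-\omega\mathbf 1)+(D+A)z^-.\tag{4.3}$$

By Lemma 4.1, the coordinates of the first two terms of $\rho$ have $L^2$ norms at most $1/M$ and $N^{-1/2}$, respectively. For the third term, $\sum_{h\ge1}4^{-h}<1/2$ implies

$$z_u^-\le\sum_{h=1}^{m-1}\big(|g_h(u)|-4^{-h}\big)^+.$$

For each $h$, let $q$ be the largest even integer with $qh\le k$. Then $q\ge2$ and $qh\ge k/2$. The $h$th summand is at most $4^{-h}|4^hg_h(u)|^{q/2}$, so its $L^2$ norm is at most

$$4^{-h}(4\delta)^{hq/2}\le4^{-h}/M.$$

Hence $\|z_u^-\|_{L^2}\le1/M$. The coordinates of $(D+A)z^-$ are nonnegative and sum to $2\sum_uD_{uu}z_u^-$. As $\|D_{uu}\|_{L^2}\le2$, it follows that

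$$E\sum_u|\rho_u|\le2N\big(5/M+N^{-1/2}\big).\tag{4.4}$$

Similarly, summing over host edges and using $\|z_u\|_{L^2}\le1$,

$$E\sum_{uv}Nc_{uv}x_{uv}\le t\,E\sum_uD_{uu}z_u^+\le4tN.\tag{4.5}$$

On the event of Lemma 4.2, dual feasibility and (4.3) give

$$\sum_{uv}Nc_{uv}x_{uv}\ge\sum_uy_u(1+\omega+\rho_u)\ge\tfrac23NZ_{\rm AP}-M\sum_u|\rho_u|.$$

The complementary event contributes at most 1 to $EZ_{\rm AP}$. By (4.4) and (4.5),

$$EZ_{\rm AP}\le6t+16+3M/\sqrt N.$$

Finally, $M/\sqrt N\le Ck^2N^{4/k-1/2}\log N\le Ck^2N^{40/k^2}$, because $40\xi^2-4\xi+\frac12\ge\frac25$ for every real $\xi$. ∎

### 4.3. From assignments to tours

We use repeated matching, in the spirit of Frieze, Galbiati, and Maffioli [8]. Randomization keeps the vertex sets of each subproblem independent of the costs.

**PROPOSITION 4.4.** *For $k\ge2$ and $N\ge3$,*

$$U_k^{\rm TSP}(N)\le2+2\lceil\log_2N\rceil\max_{1\le h\le N}U_k^{\rm AP}(h).$$

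*Proof.* Fix $n_0=\lceil N/2\rceil$ vertices, and regard each as a directed path. Fix an ordered list of $n_0-1$ other vertices as connectors.

While there are $n>1$ paths, put $h=\lfloor n/2\rfloor$ and choose uniformly two disjoint families $\mathcal A,\mathcal B$ of $h$ paths. Take the next $h$ connectors. Match them optimally to the last vertices of the paths in $\mathcal A$, and separately to the first vertices of the paths in $\mathcal B$. This joins the chosen paths in pairs and leaves $\lceil n/2\rceil$ paths.

Condition on the costs and on the earlier rounds. The set of last vertices then loses a uniformly random subset of a prescribed size. By induction, the distribution of the subset lost in any given round does not depend on the costs. The same holds for first vertices, and the connectors of each round are deterministic.

Each matching problem, considered separately, therefore has uniform and $k$-wise independent costs. Its expected cost is at most $U_k^{\rm AP}(h)$.

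After at most $\lceil\log_2N\rceil$ rounds there is a single path, which misses at most one vertex. At most two more edges complete the tour. ∎

*Proof of the upper bound in Theorem 1.1.* For odd $k$, use $\Theta_k\subseteq\Theta_{k-1}$. Proposition 4.3 then gives $U_k^{\rm AP}(N)\le Ck^2N^{90/k^2}$ for all $k\ge2$. Proposition 4.4 and the inequality $\log N\le k^2N^{1/k^2}$ give $U_k^{\rm TSP}(N)\le Ck^4N^{91/k^2}$. This completes the proof of (1.2).

In the range stated in the theorem, $k^{-2}\log N\ge(\gamma')^{-2}\log\log N$, while $\log k\le\log\log N$. For small $\gamma'$, the prefactors in (1.2) are therefore absorbed into the exponents. ∎

## 5. Applications

### 5.1. Moment relaxations

**COROLLARY 5.1.** *For the assignment or traveling salesman problem, let $b_{k,N}$ be an upper bound on $E[Z(\mathbf c)]$ that is valid for every distribution on the cost cube whose moments of total degree at most $k$ agree with those of independent uniform costs. Then, for $k\ge2$,*

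$$b_{k,N}\ge\gamma k^{-1}N^{\gamma/k^2}.$$

*In particular, $b_{k(N),N}=O(1)$ requires $k(N)=\Omega(\sqrt{\log N/\log\log N})$.*

*Proof.* Every member of $\Theta_k$ has the prescribed moments, so $b_{k,N}\ge U_k(N)$. If $k$ is at most a sufficiently small multiple of $\sqrt{\log N/\log\log N}$ and $N$ is large, the lower bound in (1.2) exceeds $\log N$. ∎

*Remark.* The corollary covers semidefinite relaxations of the moment problem, such as those of [5, 11]. It also covers the exact solution of that problem, so the obstruction lies in the information that the moments carry. In dual form, every polynomial of degree at most $k$ that majorizes $Z$ on the cube has mean at least $\gamma k^{-1}N^{\gamma/k^2}$ under independent uniform costs.

### 5.2. Power distributions

For the marginal $F(c)=c^\alpha$, the tight lower bound of [4] has order $N^{(\alpha-1)/\alpha}$. For $\alpha\ge1$, the tight upper bound has a larger exponent at every fixed order of independence.

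**COROLLARY 5.2.** *Fix $\alpha\ge1$, and let the costs have marginal $F(c)=c^\alpha$ on $[0,1]$. For each fixed $k\ge2$ and all sufficiently large $N$, the supremum of the expected assignment or tour cost over $k$-wise independent distributions is*

$$N^{(\alpha-1)/\alpha+\Theta(1/k^2)}.$$

*The implied constants depend only on $\alpha$.*

*Proof.* These costs are the $(1/\alpha)$th powers of costs with a distribution in $\Theta_k$. For the lower bound, apply Theorem 3.3 with the largest admissible $K$.

For the upper bound, use the solution that is optimal for the underlying uniform costs. By concavity its cost is at most $N^{1-1/\alpha}Z^{1/\alpha}$. Now apply Jensen's inequality and Theorem 1.1. ∎

### 5.3. Spanning trees

Tours and trees have the same limiting lower bound in [4]. An elementary argument shows that their upper bounds differ by a power of $N$ for each fixed $k\ge4$.

**PROPOSITION 5.3.** *For $k\ge4$, $U_k^{\rm MST}(N)\le C$. If $k(N)\to\infty$, then $E_{\theta_N}Z_{\rm MST}\to\zeta(3)$ for every sequence $\theta_N\in\Theta_{k(N)}$.*

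*Proof.* Let $\kappa_t$ be the number of components of the graph of edges with $c_e\le t/N$. The greedy algorithm gives

$$Z_{\rm MST}=\frac1N\int_0^N(\kappa_t-1)\,dt.\tag{5.1}$$

Let $1\le t\le N$. By the fourth moment inequality, the expected number of vertices of degree less than $t/4$ is $O(N/t^2)$. A component with no such vertex has an adjacency eigenvalue of at least $t/4$.

If there are $q$ components of the latter kind, interlacing shows that the centered adjacency matrix has at least $q-1$ eigenvalues of at least $t/4$. The expected trace of its fourth power is at most $3Nt^2$. Hence

$$E(\kappa_t-1)/N\le\min(1,C/t^2),\tag{5.2}$$

and the first assertion follows from (5.1).

For the second assertion, fix $t$ and positive integers $s$ and $j$. Let $F$ be a connected subgraph of the host with at most $s$ vertices. It is a component exactly when its edges are present and the other edges meeting $V(F)$, of which there are at most $sN$, are absent. Once $k\ge s^2+j$, the Bonferroni inequalities show that the probability of this event differs from its value under independence by at most

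$$(t/N)^{|E(F)|}\,(st)^j/j!.$$

The sum of $(t/N)^{|E(F)|}$ over all such $F$ is $O_{s,t}(N)$, and at most $N/s$ components have more than $s$ vertices. Let $N$, then $j$, and then $s$ tend to infinity. We find that $E\kappa_t/N$ differs by $o(1)$ from its value under independence.

Dominated convergence, justified by (5.2), and Frieze's theorem [7] complete the proof. ∎

## 6. Conclusions and extensions

For uniform $k$-wise independent costs with $k\ge2$ fixed, the tight upper bounds for the assignment and traveling salesman problems grow as $N^{\Theta(1/k^2)}$. In our construction, the two factors of $k$ have separate sources. Hiding an excess cost $K$ from subtree counts uses a chain of length $(2kK)^{O(k)}$. Hiding that chain from all the remaining counts requires $N$ to exceed an $O(k)$th power of its length.

We have not determined the leading constant in the exponent. Nor have we treated convergence to the independent limits beyond the range of Theorem 1.1: at $k$ of order $\sqrt{\log N}$, our upper bounds are polylogarithmic in $N$. Finally, Theorem 2.1 does not refer to any objective function, so it can also be used to construct $k$-wise independent inputs for other sparse optimization problems.
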